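# A Short Proof of the Differentially Private Linear-Time fPTAS for the Minimum Enclosing Ball Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minimum Enclosing Ball (MEB) problem asks for the smallest ball containing $n$ given points of $\mathbb R^d$. Mahpud and Sheffet proved that a $\rho$-zCDP algorithm can approximate the MEB's radius to a factor of $1+\gamma$ in $\tilde O(n/\gamma^2)$ time, with a ball that misses $\tilde O(\sqrt d/(\gamma\sqrt\rho))$ points, or $\sqrt n$ times as many in the local model. We give a short proof of this theorem. It uses a single loop, each round of which either shrinks the ball or moves it. The convergence argument is deterministic, and randomness enters the utility proof only through a union bound on the length of the noise. The same argument lowers the running time to $\tilde O(n/\gamma)$ and needs no separate algorithm for finding a good starting point.

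## 1 Introduction and Related Work

Let $P$ be a dataset of $n$ points in $\mathbb R^d$, and let $B(\theta_{opt},r_{opt})$ be the smallest ball containing it. One point can change this ball arbitrarily, so a differentially private (DP) approximation must be allowed to miss a few points. Nissim, Stemmer and Vadhan [13] obtained such a ball with radius $O(\sqrt{\log n})\,r_{opt}$, and Nissim and Stemmer [12] reduced the factor to a constant. Ghazi, Kumar and Manurangsi [7] reached $1+\gamma$, in polynomial time with an exponent depending on $\gamma$. These three works treat the more general 1-cluster problem.

Mahpud and Sheffet [11] gave the first private fully polynomial-time approximation scheme (fPTAS). They assume a *starting point* $(\theta_0,r_0)$ with
$$r_{opt}\le r_0\le 4r_{opt},\qquad \|\theta_0-\theta_{opt}\|\le 10r_{opt}.\tag{1}$$
Their main theorem [11, Corollaries 4.2 and 4.4] provides a $\rho$-zCDP algorithm with running time $O(n\gamma^{-2}\log^2(1/\gamma)\log(1/\beta))$. With probability at least $1-\beta$, its output has radius at most $(1+3\gamma)r_{opt}$ and misses
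$$O\left(\frac{\big(\sqrt d+\sqrt{\log(\log(1/\beta)/\gamma)}\big)\sqrt{\log(1/\gamma)\log(1/\beta)}}{\gamma\sqrt\rho}\right)\tag{2}$$
points. In the local model the bound is multiplied by $\sqrt n$, and the protocol takes $O(\gamma^{-2}\log^2(1/\gamma)\log(1/\beta))$ rounds [11, Corollary 5.3]. We know of no other proof of these guarantees.

**Our Contribution and Organization.** We prove the theorem in both models, logarithmic factors included, by way of a simpler algorithm. Each round estimates the number of uncovered points and the sum of the unit vectors pointing at them. If the count is small, we save the ball and shrink it. Otherwise we move the center a fixed fraction of the radius in the direction of the sum.

As long as the radius exceeds $(1+\gamma)r_{opt}$, each move contracts the distance to $\theta_{opt}$ by a factor $1-\Omega(\gamma)$, even under adversarial relative error of order $\sqrt\gamma$. Neither shrinking nor moving can therefore go on for more than $\tilde O(1/\gamma)$ rounds before the radius is nearly optimal.

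Section 2 lists the standard facts we use. Section 3 contains the entire convergence proof. Sections 4 and 5 substitute the noise levels of the curator and local models, and Section 6 discusses what remains open.

**Comparison with the Original Proof.** The analysis in [11] starts from the fact that an uncovered point is closer to $\theta_{opt}$ than to the current center. This supports steps of size $\Theta(\gamma^2)$ and worst-case relative error $\Theta(\gamma)$, which would leave $\tilde O(\sqrt d/(\gamma^2\sqrt\rho))$ points uncovered. To reach (2), that proof has to exploit the randomness of the noise. It bounds two conditional moments of a ratio of noisy quantities, solves a recurrence in expectation, and applies Markov's inequality. It then amplifies the success probability by repetition and a further private test, all inside a binary search over the radius.

Two observations remove these steps. First, when $r\ge(1+\gamma)r_{opt}$, an uncovered point is closer to $\theta_{opt}$ *by a margin*, and with this margin a worst-case analysis already gives (2). Second, the distance to $\theta_{opt}$ does not depend on the radius being tried, so there is no need to restart when the radius changes. In addition, unit vectors bound the sensitivity without any clipping of the data.

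The ingredients have precedents. From [11] we keep the noisy count and noisy sum over uncovered points, and the potential $\|\theta-\theta_{opt}\|^2$. Moving toward uncovered points goes back to Bădoiu and Clarkson [1] and Panigrahy [14]. The latter uses the same potential, needs $O(1/\gamma)$ exact farthest-point steps, and avoids binary search by raising a lower bound on $r_{opt}$. Alternating objective steps with feasibility steps is Polyak's switching method [15]. That strong convexity permits $\tilde O(1/\gamma)$ steps with gradient error $\sqrt\gamma$ is known from work on inexact oracles [4] and statistical queries [6]. Noisy sums over violated constraints drive private Perceptrons [2, 5, 9], and noisy sums of unit vectors appear in private geometric median algorithms [8]. Our proof invokes none of these results.

## 2 Preliminaries

**Notation.** Norms are Euclidean and balls $B(\theta,r)$ are closed. As in [11], running time counts operations on $d$-dimensional vectors. Logarithms inside $O(\cdot)$ are taken to be at least 1, and $\tilde O(\cdot)$ hides polylogarithmic factors. We assume $0<\gamma\le 1/2$, since for $1/2<\gamma<1$ one may run the algorithm with $1/2$.

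The data are accessed only through the query
$$(m,g)=\sum_{x\in P}q_{\theta,r}(x)\in\mathbb R\times\mathbb R^d,\qquad q_{\theta,r}(x)=\begin{cases}\left(1,\frac{x-\theta}{\|x-\theta\|}\right)&\text{if }x\notin B(\theta,r),\\ 0&\text{otherwise.}\end{cases}$$
Thus $m$ is the number of uncovered points, and $\|g\|\le m$. Any two values of $q_{\theta,r}$ are at distance at most 2.

**The Gaussian Distribution.** For $Z\sim\mathcal N(0,\sigma^2I_{d+1})$ and $t\ge0$, the standard $\chi^2$ tail bound [10] gives
$$\Pr\left[\|Z\|>\sigma(\sqrt{d+1}+t)\right]\le e^{-t^2/2}.\tag{3}$$

**Differential Privacy.** The size $n$ is public, and neighboring datasets differ by the replacement of one point. An algorithm is *$\rho$-zCDP* if, for every $\alpha>1$, its output distributions on neighboring datasets have $\alpha$-Rényi divergence at most $\alpha\rho$. We use two facts from Bun and Steinke [3].

- Adding $\mathcal N(0,\sigma^2I)$ to a function of $L_2$-sensitivity $G$ is $\frac{G^2}{2\sigma^2}$-zCDP.
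- The zCDP parameters add under adaptive composition and are preserved by post-processing.

In the *local model* each user holds one point, and the sequence of messages she sends must be $\rho$-zCDP with respect to that point.

## 3 A Noise-Tolerant fPTAS for the MEB Problem

This section involves neither privacy nor probability. The algorithm receives estimates of $(m,g)$, whose errors may be chosen adversarially.

> **Algorithm 1: Shrink-or-Move**
>
> **Input:** a ball $B(\theta_0,R)$, a ratio $\kappa\ge1$, an accuracy $\gamma$, and a threshold $k\ge0$.
>
> 1. If $n\le 10k$, return $B(\theta_0,0)$.
> 2. Set $B^*\gets B(\theta_0,R)$, $\ \theta\gets\theta_0$, $\ r\gets R/(1+\gamma)$.
> 3. Repeat $T=\left\lceil\frac{165}{\gamma}\ln\frac{2\kappa}{\gamma}\right\rceil$ times:
>    - Obtain an estimate $(\tilde m,\tilde g)$ of the query $(m,g)$ for $B(\theta,r)$.
>    - If $\tilde m\le 9k$, **shrink**: set $B^*\gets B(\theta,r)$ and then $r\gets r/(1+\gamma)$.
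>    - Otherwise, **move**: set $\theta\gets\theta+\frac{\gamma r}{9}\cdot\frac{\tilde g}{\|\tilde g\|}$, staying in place if $\tilde g=0$.
> 4. Return $B^*$.

**Theorem 3.1.** *Suppose that $P\subset B(\theta_0,R)$, that $R\le\kappa r_{opt}$, and that every estimate is within distance $\sqrt\gamma\,k$ of the true $(m,g)$. Then Algorithm 1 returns a ball of radius at most $(1+\gamma)^2r_{opt}\le(1+3\gamma)r_{opt}$ that misses at most $10k$ points of $P$.*

The theorem rests on one lemma about a single move. Throughout, $D=\|\theta-\theta_{opt}\|$.

**Lemma 3.2.** *Suppose that $r>(1+\gamma)r_{opt}$, $\ D\le3r$, $\ m\ge1$ and $\|\tilde g-g\|\le\sqrt\gamma\,m/8$. Then a move multiplies $D^2$ by at most $1-\gamma/81$.*

*Proof of Theorem 3.1.* The case $n\le10k$ is trivial, so let $n>10k$. Every saved ball misses at most $9k+\sqrt\gamma\,k\le10k$ points. This proves the coverage claim, and shows that $B^*$ always contains a point of $P$.

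Suppose the returned radius exceeds $(1+\gamma)^2r_{opt}$. The radius of $B^*$ always equals $(1+\gamma)r$ and never grows, so $r>(1+\gamma)r_{opt}$ throughout the run.

We first check that Lemma 3.2 applies to every move. In a move $m>9k-k=8k$, so $m\ge1$ and the error is at most $\sqrt\gamma\,m/8$. At the start and after each shrink, $\theta$ is the center of $B^*$, and the triangle inequality through a point of $P\cap B^*$ gives $D\le(1+\gamma)r+r_{opt}\le3r$. By the lemma, the moves that follow preserve $D\le3r$.

Now we count the rounds. Let $L=\frac1\gamma\ln\frac{2\kappa}\gamma>1$.

- *Shrinks.* If there are $s$ shrinks, the returned radius is $R(1+\gamma)^{-s}>r_{opt}\ge R/\kappa$. Since $\ln(1+\gamma)\ge\gamma/2$, we get $s<2L$.
- *Moves.* Initially $D\le R+r_{opt}\le2R$, and shrinks do not change $D$. Just before any move some point is uncovered, so $D>r-r_{opt}>\gamma r_{opt}\ge\gamma R/\kappa$. If there are $j\ge1$ moves, looking just before the last one gives $(\gamma R/\kappa)^2<e^{-(j-1)\gamma/81}(2R)^2$. Hence $j<162L+1$.

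So $T=s+j<165L$, contradicting the choice of $T$. ∎

*Proof of Lemma 3.2.* Rescale so that $r=1$, and put $w=\theta_{opt}-\theta$. For an uncovered $x\in P$, the law of cosines gives
$$2\langle x-\theta,w\rangle=\|x-\theta\|^2-\|x-\theta_{opt}\|^2+D^2\ \ge\ 1-(1+\gamma)^{-2}+D^2\ \ge\ \gamma+D^2,$$
where the last step uses $(1-\gamma)(1+\gamma)^2\ge1$ for $\gamma\le1/2$. Also $\|x-\theta\|\le r_{opt}+D\le4$. Dividing by $2\|x-\theta\|$ and summing over the uncovered points yields $\langle g,w\rangle\ge\frac m8(\gamma+D^2)$.

The error costs at most half of this bound, by Cauchy–Schwarz and AM–GM:
$$\langle g-\tilde g,w\rangle\ \le\ \frac m8\sqrt\gamma\,D\ \le\ \frac m{16}(\gamma+D^2).\tag{4}$$
Thus $\langle\tilde g,w\rangle\ge\frac m{16}(\gamma+D^2)>0$. Since $\|\tilde g\|\le9m/8$, the unit vector $v=\tilde g/\|\tilde g\|$ satisfies $2\langle v,w\rangle\ge(\gamma+D^2)/9$. The squared distance after the move is therefore
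$$\left\|w-\frac\gamma9v\right\|^2\ \le\ D^2-\frac{\gamma}{81}(\gamma+D^2)+\frac{\gamma^2}{81}\ =\ \left(1-\frac\gamma{81}\right)D^2.\qquad∎$$

With exact answers and $k=0$, the returned ball covers all of $P$. Taking $\theta_0\in P$, $R=\max_{x\in P}\|x-\theta_0\|$ and $\kappa=2$ then recovers the non-private guarantee of [11, Theorem 3.1].

## 4 A Differentially Private fPTAS for the MEB Problem

The *curator algorithm* is Algorithm 1 with public inputs $\theta_0,R,\kappa$, in which each query is answered with fresh additive noise $\mathcal N(0,\sigma^2I_{d+1})$. For $\rho>0$ and $\beta\in(0,1)$, we set
$$\sigma=\sqrt{\frac{2T}\rho},\qquad k=\frac{\sigma}{\sqrt\gamma}\left(\sqrt{d+1}+\sqrt{2\ln(T/\beta)}\right).\tag{5}$$

### 4.1 Privacy Analysis

**Lemma 4.1.** *The curator algorithm is $\rho$-zCDP, with no assumption on the data.*

*Proof.* Each query has sensitivity at most 2, so each answer is zCDP with parameter $2/\sigma^2=\rho/T$. The output is determined by public quantities and at most $T$ such answers. ∎

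### 4.2 Utility Analysis

**Lemma 4.2.** *Suppose that $P\subset B(\theta_0,R)$ and $R\le\kappa r_{opt}$. With probability at least $1-\beta$, the curator algorithm returns a ball of radius at most $(1+3\gamma)r_{opt}$ that misses at most*
$$10k=O\left(\frac{\big(\sqrt d+\sqrt{\log(T/\beta)}\big)\sqrt{\log(\kappa/\gamma)}}{\gamma\sqrt\rho}\right)$$
*points. Its running time is $O(nT)$.*

*Proof.* By (3) and a union bound, with probability at least $1-\beta$ all $T$ noise vectors have length at most $\sqrt\gamma\,k$. Apply Theorem 3.1. Each round makes one pass over $P$. ∎

**Corollary 4.3 (Main theorem).** *Given a starting point satisfying (1), there is a $\rho$-zCDP algorithm with running time $O(n\gamma^{-1}\log(1/\gamma))$ that, with probability at least $1-\beta$, returns a ball of radius at most $(1+3\gamma)r_{opt}$ missing*
$$O\left(\frac{\big(\sqrt d+\sqrt{\log(1/\gamma)}+\sqrt{\log(1/\beta)}\big)\sqrt{\log(1/\gamma)}}{\gamma\sqrt\rho}\right)\tag{6}$$
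*points. In particular, it satisfies the bound (2).*

*Proof.* Every point of $P$ is within $11r_{opt}\le11r_0\le44r_{opt}$ of $\theta_0$. Apply Lemmas 4.1 and 4.2 with $R=11r_0$ and $\kappa=44$, so that $T=O(\gamma^{-1}\log(1/\gamma))$. This gives (6). To deduce (2), use $a+b\le2ab$ for $a,b\ge1$, with $a=\sqrt d+\sqrt{\log(1/\gamma)}$ and $b=\sqrt{\log(1/\beta)}$. ∎

This completes the proof in the curator model. The next two remarks are by-products.

**Remark 4.4 (No starting point is needed).** Suppose $P$ lies on a grid of step $\tau$ in $[-b,b]^d$ and its points are not all equal. Then $r_{opt}\ge\tau/2$, so Lemma 4.2 applies with $\theta_0=0$, $R=b\sqrt d$ and $\kappa=2b\sqrt d/\tau$. Only logarithmic factors change.

**Remark 4.5 (A sharper bound).** Section 3 uses just two properties of the error. Its length is at most $k$, which controls $\tilde m$ and $\|\tilde g\|$. It also satisfies $\langle g-\tilde g,w\rangle\le\sqrt\gamma\,k\|w\|$, which gives (4). Conditioned on the earlier rounds, this inner product has distribution $\mathcal N(0,\sigma^2\|w\|^2)$, so it exceeds $t\sigma\|w\|$ with probability at most $e^{-t^2/2}$. Hence, with the choice
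$$k=\sigma\left(\sqrt{d+1}+\sqrt{2\ln(2T/\beta)/\gamma}\right),$$
each property fails in a given round with probability at most $\beta/(2T)$. With probability at least $1-\beta$, the radius guarantee then holds and only $\tilde O\big((\sqrt{d/\gamma}+1/\gamma)/\sqrt\rho\big)$ points are missed.

## 5 A Local-DP fPTAS for the MEB Problem

The server runs Algorithm 1 and announces $(\theta,r)$ in each round. The user holding $x$ replies with $q_{\theta,r}(x)+\mathcal N(0,\sigma^2I_{d+1})$, and the sum of the replies serves as the estimate. We keep $\sigma$ as in (5) and multiply the $k$ of (5) by $\sqrt n$.

**Corollary 5.1.** *This protocol is $\rho$-zCDP in the local model. Given a starting point satisfying (1), it takes $O(\gamma^{-1}\log(1/\gamma))$ rounds and $O(n\gamma^{-1}\log(1/\gamma))$ time. With probability at least $1-\beta$, it returns a ball of radius at most $(1+3\gamma)r_{opt}$, and the number of missed points is at most $\sqrt n$ times (6).*

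*Proof.* Each user runs at most $T$ Gaussian mechanisms of sensitivity at most 2 on her own point, each of them $(\rho/T)$-zCDP. The total noise in a round is $\mathcal N(0,n\sigma^2I_{d+1})$. So the proofs of Lemma 4.2 and Corollary 4.3 apply with $\sqrt n\,\sigma$ in place of $\sigma$. ∎

Remarks 4.4 and 4.5 carry over by the same substitution.

## 6 Discussion and Open Problems

The factor $1/\gamma$ in (6) is the product of two factors $1/\sqrt\gamma$. One comes from composing $\tilde O(1/\gamma)$ rounds, and the other from the accuracy that a move requires. Remark 4.5 removes the second factor from the term that depends on the dimension, which is partial progress on the question in [11] of improving the dependence on $\gamma$. We do not know whether a polynomial dependence on $1/\gamma$ is necessary for near-linear-time algorithms.

Our proof also relies on every uncovered point lying in the optimal ball. Like the proof in [11], it therefore does not handle the 1-cluster problem, where the target ball contains only part of the data.
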